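# The Exact Recovery Threshold of Hybrid Hard-Soft Latent Class Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** A high-dimensional latent class analysis (LCA) can be fitted by combining an $L_0$ constraint with an $L_1$ penalty. We ask when this hybrid fit assigns every training unit to its true class, and what the $L_1$ penalty contributes. For two Gaussian classes and Gaussian features, we find the sharp recovery threshold as a function of the penalty level. Let $\Delta$ be the class separation and $d=\kappa\log(p/\kappa)$, where $\kappa$ of the $p$ features are retained. When the features are strongly predictive, the $L_0$ constraint alone requires $\Delta^2\sim\min(12\log d,\,8\log n)$. A penalty of the customary order $\sqrt{\log p/n}$ requires $6\log n+2\log d$. An explicit, much smaller penalty requires only $8\log d$ and attains the minimax exponent of the training error.

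*Key words and phrases:* Exact recovery, High-dimensional classification, Latent class analysis, Misclassification error, Phase transition.

## 1. Introduction

An LCA with covariates has two sources of information about the class of a unit: its response, and the features that determine its class probabilities. When the features are numerous, Dong et al. (2023) maximize the likelihood under an $L_0$ constraint and an $L_1$ penalty, and then classify the sample by the fitted Bayes rule. The constraint performs the screening, and the penalty is introduced to stabilize the computation. Their bound on the excess misclassification rate is at best of order nearly $1/n$, so it does not determine when the whole sample is classified correctly.

This paper asks whether the penalty has a statistical role that remains when the optimization is solved exactly. The question matters because each unit helps to fit the boundary by which it is classified. A unit with a misleading response may pull the boundary past itself, even if the fit predicts new cases well.

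Without features, exact recovery of two Gaussian classes in fixed dimension has threshold $\Delta^2\sim8\log n$ (Ndaoud (2022); Chen and Yang (2021)). Abbe, Fan, and Wang (2022) obtained sharp thresholds for networks with covariates generated from the labels. Closer to an LCA, Duranthon and Zdeborová (2023) let a halfspace of the features generate the labels of a block model, and studied Bayes-optimal inference by nonrigorous methods in proportional dimension. Mazumder, Radchenko, and Dedieu (2023) showed that shrinkage helps subset selection in linear regression with weak signals. For observed labels, Candès and Sur (2020) located the onset of separability in logistic regression. The quantity $d^{3/2}$ below has geometric precedents in the disagreement coefficient of halfspaces (Hanneke (2007)) and the number of facets of a Poisson zero cell (Kabluchko (2023)). To our knowledge, no recovery threshold is known for the LCA likelihood estimator, with or without a penalty.

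We determine this threshold, with matching upper and lower bounds. For strongly predictive features, it is first constant, then decreasing, and then increasing in the penalty level. Its minimum is the minimax threshold. The main step is to bound, from both sides, the width of the set of near-maximizers of a nonconcave, sparsity-constrained likelihood. For this we adapt to the design matrix a perturbation argument for Gaussian fields (Chatterjee (2014); Ding, Eldan, and Zhai (2015)).

Section 2 describes the model and the estimator. Section 3 states the results, Section 4 gives an example, and Section 5 concludes. All proofs are in the Supplementary Material below.

## 2. Hybrid estimation and classification

### 2.1 Model setup and notation

Let $(x_i,\omega_i,y_i)$, $i=1,\ldots,n$, be independent, with unobserved labels $\omega_i\in\{-1,1\}$ and
$$
x_i\sim\mathcal N(0,\mathbf I_p),\qquad \Pr(\omega_i=1\mid x_i)=\sigma(x_i^\top\beta^*),\qquad y_i\mid x_i,\omega_i\sim\mathcal N(\mu_{\omega_i},\Sigma),
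$$
where $\sigma(t)=1/(1+e^{-t})$. Write $\beta^*=Ru$ with $R=\|\beta^*\|_2$, and put $\Delta^2=(\mu_1-\mu_{-1})^\top\Sigma^{-1}(\mu_1-\mu_{-1})$. Let $\Lambda_i$ be the log-likelihood ratio of $y_i$ for class $1$ against class $-1$.

### 2.2 The hybrid estimator

As in two-step LCA (Bakk and Kuha (2018)), the response parameters are estimated from the responses alone, which gives estimates $\hat\Lambda_i$. The hybrid problem is then to maximize
$$
\sum_{i=1}^n\log\{\sigma(x_i^\top\beta)e^{\hat\Lambda_i}+\sigma(-x_i^\top\beta)\}-n\lambda\|\beta\|_1\quad\text{subject to }\|\beta\|_0\le\kappa. \tag{2.1}
$$
The supremum need not be attained when $\lambda=0$. We therefore let $\hat\beta$ be any measurable choice of a feasible vector whose value is within $1/n$ of the supremum. The two tuning parameters enter the results through
$$
d=\kappa\log(p/\kappa)\qquad\text{and}\qquad N=n(\lambda\sqrt\kappa)^{1/2}.
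$$

### 2.3 Post-screening classification

The fitted Bayes rule is $\hat\omega_i=\operatorname{sign}(\hat\Lambda_i+x_i^\top\hat\beta)$, with ties broken arbitrarily. Let $\mathcal E=\#\{i:\hat\omega_i\ne\omega_i\}$. Exact recovery is the event $\mathcal E=0$.

## 3. Theoretical properties

We write $\log_n t=\log t/\log n$ and impose the following conditions.

(C1) $4\le\kappa\le p/4$, and $\log_n d\to a\in(0,1)$.

(C2) For a constant $A\ge3$, $u$ belongs to $\mathcal U=\{u:\|u\|_2=1,\ \|u\|_0\le\kappa/2,\ \|u\|_\infty\le A\kappa^{-1/2}\}$.

(C3) $\log_nN\to b$ and $\log_n(n/R)\to c$, where $b,c\in[-\infty,1)$.

(C4) $\Delta^2/(8\log n)\to\gamma\in(0,\infty)$.

(C5) The $\hat\Lambda_i$ depend only on $y_1,\ldots,y_n$, and $\max_i|\hat\Lambda_i-\Lambda_i|=o_p(\log n)$.

Condition (C1) allows $\log p$ to be a power of $n$. Condition (C2) makes the screening size a bounded multiple of the true model size, and it imposes no minimum signal. In (C3), $b=-\infty$ includes $\lambda=0$, and a smaller $c$ means more predictive features. Under (C4), a response points to the wrong class with probability $n^{-\gamma+o(1)}$. For a univariate response with ordered means, (C5) holds if one splits the sample at its mean and uses the two group means and the pooled variance.

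We distinguish two cases:
$$
\text{Case I: }\max(N,n/R)\ge d\log^5n;\qquad\qquad\text{Case II: }\max(b,c)<a.
$$
They cover all exponents except part of the boundary $\max(b,c)=a$.

**Theorem 1.** (Exact recovery). *Assume (C1)–(C5), and define*
$$
\gamma^*=\begin{cases}\max(b,c)&\text{in Case I},\\ \min\{1,\ 3a/2,\ 2a-b\}&\text{in Case II}.\end{cases}
$$
*For every sequence $u\in\mathcal U$, we have $\Pr(\mathcal E=0)\to1$ if $\gamma>\gamma^*$, and $\Pr(\mathcal E=0)\to0$ if $\gamma<\gamma^*$.*

Informally, $n^{\gamma^*}$ counts the units that the fit does not protect against a misleading response. In Case I, these are the units with bounded fitted log-odds. In Case II, the true labels can be separated by sparse vectors at an angle of about $d/n$ from $u$. Choosing among these vectors can move the score of any given unit by $\sqrt d$ times that angle, which exposes about $d^{3/2}$ units. A penalty with $\sqrt d<N<d$ reduces the factor $\sqrt d$ to $d/N$.

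For $\lambda=0$, the threshold is $c$ when $c>a$ and $\min(1,3a/2)$ when $c<a$. Thus, making the features more predictive can turn success of the pure $L_0$ fit into failure.

The next theorem counts the errors and provides a benchmark for all procedures.

**Theorem 2.** (Misclassification error). *Assume (C1)–(C5).*

*(i) In Case I with $\gamma<\gamma^*$, $\log_n\mathcal E\to\gamma^*-\gamma$ in probability.*

*(ii) Let $\gamma<\max(a,c)$ and $\varepsilon>0$. For any labeling procedure, even one that knows $R$, $\mu_{\pm1}$, and $\Sigma$, the number $\mathcal E$ of its errors satisfies*
$$
\inf_{u\in\mathcal U}\Pr\{\mathcal E\le n^{\max(a,c)-\gamma-\varepsilon}\}\to0 .
$$

Now take
$$
\lambda^*=\kappa^{-1/2}\left(\frac{d\log^5n}{n}\right)^2. \tag{3.1}
$$
Then $N=d\log^5n$, so Case I holds with $\gamma^*=\max(a,c)$. By Theorems 1 and 2, this choice attains the minimax recovery threshold. Below the threshold, it attains the minimax training misclassification rate
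$$
n^{o(1)}\,e^{-\Delta^2/8}\,(1/R+d/n).
$$
The choice (3.1) does not depend on $R$, $u$, or $\Delta$.

## 4. An example

Suppose that $c<a$. The simulations of Dong et al. (2023) use $\lambda=0.1\sqrt{\log p/n}$, for which $b=(3+a)/4$. Theorem 1 gives the last three rows of the following table of critical values of $\Delta^2/\log n$.

| Method | General $a$ | $a=1/4$ | $a=1/2$ | $a=3/4$ |
|---|---|---|---|---|
| Features ignored | $8$ | 8 | 8 | 8 |
| $\lambda=0$ | $\min(12a,8)$ | 3 | 6 | 8 |
| $\lambda=\lambda^*$ | $8a$ | 2 | 4 | 6 |
| $\lambda=0.1\sqrt{\log p/n}$ | $6+2a$ | 6.5 | 7 | 7.5 |

The last column arises, for instance, when $p=n^2$, $\beta^*$ has $q=\lfloor n^{3/4}\rfloor$ nonzero entries equal to $\pm1$, and $\kappa=2q$, so that $c=5/8$. By Lemma 3(a) below, the pure $L_0$ fit then predicts a new label from the features alone with error at most $n^{-1/4+o(1)}$. Nevertheless, its recovery threshold is the same as if no features had been observed.

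## 5. Conclusion

The $L_1$ part of the hybrid method changes the first-order threshold for recovering the latent classes. With strongly predictive features, both omitting it and setting it at the customary level are suboptimal, whereas (3.1) is optimal. These results concern global maximizers of (2.1), and make no claim about the iterates of a particular algorithm. We have not treated correlated features, more than two classes, or joint maximization over the response parameters.

## Supplementary Material

### S1. Preliminaries

Throughout, $n$ is large, $C$ is a constant that may change, and $\varepsilon>0$ is a sufficiently small constant. We write $X\lesssim Y$ for $X\le Y\log^Cn$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability smaller than every power of $1/n$. All such bounds are uniform, so polynomially many may be combined. "Sparse" means $\kappa$-sparse.

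**Conditioning.** Write $\omega_ix_i=s_iu+z_i$ with $z_i\perp u$, and call $(s_i,z_i)$ row $i$. By symmetry, $s_i$, $z_i$, and $(\omega_i,y_i)$ are independent. Here $z_i\sim\mathcal N(0,\mathbf I_p-uu^\top)$, and $s_i$ has density $2\varphi(s)\sigma(Rs)\le\min(1,e^{Rs})$, where $\varphi$ is the standard normal density. Hence
$$
\Pr(s_i\le t)\le2t\ \ (t\ge1/R),\quad \Pr(s_i\le t)\ge t/5\ \ (0\le t\le1),\quad \Pr(s_i\le-t)\le e^{-Rt}\ \ (t\ge0). \tag{S.1}
$$

Put $\ell_i=\omega_i\hat\Lambda_i$ and $\ell_0=\sqrt{\log n}$, and define
$$
G=\{i:\ell_i\ge\ell_0\},\qquad W=G^c,\qquad W^-=\{i:\ell_i\le-\log^{2/3}n\}.
$$
We have $\omega_i\Lambda_i\sim\mathcal N(\Delta^2/2,\Delta^2)$ and $\mathbb Ee^{-\omega_i\Lambda_i/2}=e^{-\Delta^2/8}$. Gaussian tails, Markov's inequality, and (C5) therefore give, with probability tending to one,
$$
\max_i|\ell_i|\le C\log n,\qquad \sum_ie^{-\ell_i/2}\le n^{1-\gamma+o(1)},\qquad |W^-|\ge n^{1-\gamma-o(1)}\ \text{ if }\gamma<1. \tag{S.2}
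$$
In particular, $|W|\le n^{1-\gamma+o(1)}$. Until Section S5, we condition on labels and responses satisfying (S.2). This does not change the law of the rows.

**The loss.** Decompose a sparse vector as $\beta=\rho u+v$ with $v\perp u$, so that $\|v\|_0\le2\kappa$. Its margins are $m_i=\rho s_i+z_i^\top v$, and $m$ denotes the margin of an independent row. Define
$$
f(m)=\log(1+e^{-m}),\qquad h(m,\ell)=f(m)-f(m+\ell)=\int_0^\ell\sigma(-m-t)\,dt,
$$
and $h_i=h(m_i,\ell_i)$. For an index set $S$, let
$$
L_S(\beta)=\sum_{i\in S}h_i+n\lambda\|\beta\|_1,\qquad F_S=\inf_{\beta\text{ sparse}}L_S(\beta).
$$
We omit the subscript for the full sample. The objective (2.1) is a constant minus $L$, so $L(\hat\beta)\le F+1/n$. Unit $i$ is classified correctly if $m_i+\ell_i>0$, and wrongly if $m_i+\ell_i<0$.

The following facts come from the two formulas for $h$ and the identity $f(m)=f(-m)-m$.

(H1) $h$ increases in $\ell$ and has the sign of $\ell$, and $|h|$ decreases in $m$. Moreover, $h\le f(m)$ and $|h|\le\min(|\ell|,e^{|\ell|-m})$. Thus, units with $m_i\ge\log^2n-1$ contribute $o(1/n)$ in total.

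(H2) $h\le\ell+\max(m,0)+\log2$. If $m+\ell\ge0$, then $h\ge-\log2$. If $m+\ell\le0$, then $h\ge\ell-\log2$.

(H3) For $\ell\ge0$, the slope $w=-\partial_mh$ satisfies $0\le w\le h$ and $|\partial_mw|\le w$. Hence, for $0\le t\le1$,
$$
h(m-t,\ell)\le h(m,\ell)+2tw(m,\ell),\qquad h(m+t,\ell)\le h(m,\ell)-tw(m,\ell)/2 .
$$

(H4) If $\ell<0$ and $m+\ell\ge0$, then $h(m-1,\ell)\le\frac43h(m,\ell)$. Indeed, $\sigma(1-t)\ge\frac43\sigma(-t)$ for $t\ge0$.

By (C2), sparse vectors satisfy
$$
N^2\rho/(An)\le n\lambda\|\beta\|_1\le N^2\|\beta\|_2/n. \tag{S.3}
$$

**Scales.** In Case I, put $M=V=\max(N,n/R)$. In Case II, put
$$
M=d,\qquad V=N^2/d,\qquad J=d^{3/2}/\sqrt{V\vee1}.
$$
In Case II, $d/(V\vee1)$ is at least a positive power of $n$, and $\gamma^*=\min(1,\lim\log_nJ)$.

### S2. Location of near-minimizers

**Lemma 1.** *The following hold w.o.p.*

*(a) For all index sets $B$ and all $v$ with $\|v\|_0\le2\kappa$,*
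$$
\Big|\sum_{i\in B}z_i^\top v\Big|\le C\|v\|_2\sqrt{|B|(d+|B|\log n)}.
$$

*(b) Fix $S$. For all sparse $\beta$ and all intervals, the number $K$ of margins $m_i$, $i\in S$, in the interval satisfies $|K-\mathbb EK|\le\mathbb EK/\log n+Cd\log^2n$.*

*Proof.* The supremum of $z_1^\top v$ over $2\kappa$-sparse unit vectors has mean at most $C\sqrt d$. Gaussian concentration and a union bound over $B$ give (a).

For (b), we use the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet, and Lugosi (2005), Theorem 5.1). For a class of sets with growth function $\Pi$, they imply
$$
\Pr\{\sup|\sqrt K-\sqrt{\mathbb EK}|>t\}\le8\Pi(2n)e^{-t^2/4}.
$$
Here $\Pi(2n)\le\binom p\kappa(2n+1)^{2\kappa+2}$. Take $t^2=Cd\log n$. ∎

**Lemma 2.** *In Case II, w.o.p. some sparse $\beta$ has $\|\beta\|_2\lesssim n/d$ and $\min_im_i\ge\log^2n$.*

*Proof.* We use the blockwise selection familiar from sparse regression codes (Venkataramanan, Sarkar, and Tatikonda (2014)). Let $\tau=d/(n\log^6n)$ and $I=\{i:s_i\le\tau\}$. Since $c<a$, (S.1) gives $1\le|I|\le3n\tau$ and $\min_is_i\ge-\tau$ w.o.p. Condition on the $s_i$, and put $\zeta=|I|^{-1/2}\sum_Iz_i$.

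Outside the support of $u$, take $k=\lfloor\kappa/2\rfloor$ disjoint blocks of at least $p/\kappa$ coordinates. Let $v_0$ equal $k^{-1/2}$ at the largest coordinate of $\zeta$ in each block, and zero elsewhere. Then $\zeta^\top v_0$ is a 1-Lipschitz function of $\zeta$ with mean at least $\sqrt d/C$. Hence $\zeta^\top v_0\ge\sqrt d/C$ w.o.p.

The vectors $z_i-|I|^{-1/2}\zeta$ for $i\in I$, and $z_i$ for $i\notin I$, are independent of $\zeta$. Their products with $v_0$ are at most $\log n$ in absolute value w.o.p. The margins of $v_0+(2\log n/\tau)u$ are therefore at least $\log n$ outside $I$, and at least $C^{-1}\log^3n-3\log n$ on $I$. Multiply this vector by $\log n$. ∎

Call a fixed set $S$ *admissible* if it omits at most one element of $G$ and, in Case II, contains no $i$ with $\ell_i<0$.

**Lemma 3.** *Let $S$ omit at most one element of $G$. The following hold w.o.p. for all sparse $\beta$.*

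*(a) If $L_S(\beta)\le F_S+M$, then $\Pr(m\le1)\lesssim M/n$, $\rho\gtrsim n/M$, and $\|v\|_2\lesssim\rho M/n$.*

*(b) In Case II, let $S$ be admissible. If $b<a/2$, then $F_S=o(1)$. If $b>-\infty$ and $L_S(\beta)\le F_S+V$, then $L_S(\beta)\lesssim V$, $\rho\lesssim n/M$, and $\|v\|_2\lesssim1$.*

*(c) In Case I, if $L_S(\beta)\le F_S+M^{2/3}$, then*
$$
n/(CM)\le\rho\le\min(Cn/M,\,3R/2),\qquad \|v\|_2\le C,\qquad \sum_{S\cap G}h_i\le CM.
$$

*Proof.* Since $|m|$ is half-normal, $\Pr(m\le t)\le2t\Pr(m\le1)$ for $t\ge1$. Lemma 1(b) and (H1) give
$$
\sum_W|h_i|\le C\log n\cdot\#\{i\in W:m_i\le\log^2n\}+1\le o(n)\Pr(m\le1)+Cd\log^3n. \tag{S.4}
$$
For $\ell\ge0$, we have $h(m,\ell)=\int1\{m\le t\}w(t,\ell)\,dt$, and $w(\cdot,\ell)$ has mass $\ell$. Integrate Lemma 1(b), with $\ell=\ell_0$ on $S\cap G$ for a lower bound, and with $\ell=C\log n$ on $S$ for an upper bound. Together with (S.4) and $\mathbb Eh(m,\ell_0)\ge\Pr(m\le1)/4$, this gives
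$$
(1-o(1))\,n\mathbb Eh(m,\ell_0)-d\log^4n\le\sum_Sh_i\le(1+o(1))\,n\mathbb Ef(m)+d\log^4n. \tag{S.5}
$$

In Case I, the vector $(n/M)u$ has $\mathbb Ef(m)\le CM/n$, because $n/M\le R$. Its penalty is at most $M$, so $F_S\le CM$. In Case II, Lemma 2 gives $F_S\le ne^{-\log^2n}+V\log^Cn\le M$.

Under the hypothesis of (a), (S.5) now yields $\Pr(m\le1)\le\pi_0:=C(M+d\log^4n)/n$, and $\pi_0\to0$. If $\alpha$ is the angle between $\beta$ and $u$, then $\Pr(m\le0)\ge\alpha/(2\pi)$. Also, $\Pr(|m|\le1)\le\pi_0$ forces $\|\beta\|_2\ge1/(C\pi_0)$. Hence
$$
\rho\ge1/(C\pi_0),\qquad\|v\|_2\le C\pi_0\rho .
$$
This proves (a). Part (b) follows from the bound on $F_S$, (S.3), and (a), because all losses are then nonnegative.

For (c), we have $\pi_0\le CM/n$, and (S.3) and (S.5) give $N^2\rho\le CMn$. Suppose that $\rho>3R/2$ along a subsequence of samples satisfying these bounds. Then $N^2\le CMn/R$, so $M\le Cn/R$. Put $r=\rho/R$ and $\nu=\|v\|_2/r\le C$, and pass to limits $r\in[3/2,\infty]$ and $\nu$.

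Compare $\beta$ with $(R/\rho)\beta$, whose penalty is no larger. Multiply (S.5) by $R/n$, substitute $t=Rs$, and apply Fatou's lemma. Since $R\to\infty$, we obtain $\Psi(r)\le\Psi(1)<\infty$, where $\Psi(\infty)=\infty$ and
$$
\Psi(r)=\int\sigma(t)\,\mathbb Ef\{r(t+\nu\xi)\}\,dt=\int_0^\infty\big[\sigma_\nu(t)f(rt)+\{1-\sigma_\nu(t)\}f(-rt)\big]dt .
$$
Here $\xi$ is standard normal and $\sigma_\nu(t)=\mathbb E\sigma(t+\nu\xi)$. For $t\ge0$, we have $\sigma(t+x)+\sigma(t-x)\le2\sigma(t)$, so $\sigma_\nu(t)\le\sigma(t)$. The last integrand has $r$-derivative $t\{\sigma(rt)-\sigma_\nu(t)\}$, which is positive for $r>1$. This is a contradiction.

Thus $\rho\le3R/2$. With $N^2\rho\le CMn$, this gives $\rho\le Cn/M$, and hence $\|v\|_2\le C$. The bound on $\sum_{S\cap G}h_i$ follows from $L_S(\beta)\le CM$ and (S.4). ∎

### S3. Width of the set of near-minimizers

Let $S$ be admissible, and for now exclude $b=-\infty$ in Case II. By Lemma 3, $L_S$ has a sparse minimizer $\beta_S$ w.o.p. We choose it as a measurable function of the rows in $S$. Let $g$ have the law of $z_1$ and be independent of those rows.

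Condition on $(s_i)_{i\in S}$, and let $I\subset S\cap G$ be a nonempty set determined by them. For $\theta\in(0,1]$, put
$$
\zeta=|I|^{-1/2}\sum_Iz_i,\qquad\zeta'=\zeta\cos\theta+g\sin\theta,\qquad z_i'=z_i+|I|^{-1/2}(\zeta'-\zeta)\quad(i\in I).
$$
Leave the other rows unchanged, and mark quantities computed from the new sample by primes. The original and new samples on $S$ are exchangeable. Every margin in $I$ moves by
$$
\delta(\beta)=|I|^{-1/2}\{g^\top v\sin\theta-(1-\cos\theta)\zeta^\top v\}.
$$

As in Lemma 1(a), $|\zeta^\top v|\le C\sqrt d\|v\|_2$ for all sparse $\beta$ w.o.p. Since $g$ is independent of $\beta_S$,
$$
|\delta(\beta_S)|\lesssim\eta:=|I|^{-1/2}(\theta+\theta^2\sqrt d).
$$
Suppose that $\eta$ is at most a negative power of $n$. Then (H3) and Lemma 3 give $L_S'(\beta_S)-F_S\lesssim V\eta$. By exchangeability, $L_S(\beta_S')-F_S'\lesssim V\eta$ as well. Consequently, w.o.p.,
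$$
F_S-F_S'\lesssim V\eta\qquad\text{and}\qquad L_S(\beta_S')-F_S\lesssim V\eta. \tag{S.6}
$$

**Lemma 4.** (Upper bound). *Assume Case I with $S$ admissible, or Case II with $b>a/2$ and $S=G$. Let $1\le T\le V^{2/3}$. Then w.o.p. every sparse $\beta$ with $L_S(\beta)\le F_S+T$ satisfies*
$$
|g^\top v|\le n^\varepsilon\sqrt{TM/V}.
$$

*Proof.* By symmetry, it suffices to bound $g^\top v$ from above. Choose a violating $\beta$ measurably whenever one exists, and write $w_i=w(m_i,\ell_i)$.

*Step 1: $\sum_{S\cap G}w_i\gtrsim V$.* In Case I, $\|\beta\|_2\le Cn/M$. By Lemma 1(b), at least $M/C$ units of $S\cap G$ have $|m_i|\le1$, and each has $w_i\ge1/5$.

In Case II, multiply $\beta$ by $1-\log^{-2}n$. By (S.3) and Lemma 3(a), the penalty falls by an amount $\gtrsim V$. A loss with $m_i\le0$ does not increase, one with $0<m_i\le\log^2n$ increases by at most $2w_i$, and the rest are negligible. The objective cannot fall by more than $T\le V^{2/3}$, which proves the claim.

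*Step 2: the slope is carried by units near the true boundary.* Let $I=\{i\in S\cap G:s_i\le n^\varepsilon M/n\}$. By (S.1), $|I|$ is of order $n^\varepsilon M$ w.o.p. For $i\in(S\cap G)\setminus I$, replace $z_i$ by $z_i\cos\psi+\tilde z_i\sin\psi$, where $\psi=n^{-\varepsilon/3}$ and the $\tilde z_i$ are fresh copies of $z_1$. This gives another exchangeable pair of samples. Denote the new infimum by $F_S''$.

For both $\beta$ and $\beta_S$, the new margins are, w.o.p.,
$$
m_i\cos\psi+(1-\cos\psi)\rho s_i+\tilde z_i^\top v\sin\psi\ge\min(m_i,0)+n^{\varepsilon/4},
$$
because $\rho s_i\gtrsim n^\varepsilon$ and $\|v\|_2\lesssim1$. By (H1) and (H3), each new loss is at most $h_i-w_i/2+n^{-2}$. Using $\beta_S$ gives $F_S''\le F_S+1$, and exchangeability gives $F_S\le F_S''+1$. Using $\beta$ then gives $\sum_{(S\cap G)\setminus I}w_i\le2T+4$. By Step 1, $\sum_Iw_i\gtrsim V$.

*Step 3.* Return to the original sample, and apply (S.6) with this $I$ and $\theta=\sqrt{T/V}$. Since $V,d\le|I|$, we have $\eta\le2T/V$. Hence $F_S'\ge F_S-T\log^Cn$.

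For the violating vector, $\delta(\beta)\ge n^{\varepsilon/3}T/V$, and this last quantity is at most one. By (H1) and (H3),
$$
L_S'(\beta)\le F_S+T-\frac{n^{\varepsilon/3}T}{2V}\sum_Iw_i\le F_S-n^{\varepsilon/4}T,
$$
which is a contradiction. ∎

**Lemma 5.** (Lower bound). *Assume Case II, with $b=-\infty$ allowed. Let $S$ be admissible and $T\ge1$. There is a sparse $\beta$, depending only on $g$ and the rows in $S$, such that w.o.p.*
$$
L_S(\beta)\le F_S+o(T),\qquad0<\rho\lesssim n/d,\qquad\|v\|_2\lesssim1,\qquad g^\top v\ge n^{-2\varepsilon}\sqrt{Td/(V\vee T)}.
$$

*Proof.* If $b=-\infty$, increase $\lambda$ until $N=1$. This leaves $V\vee T$ unchanged, and the new infimum is $o(1)$. The original infimum is nonnegative, so it suffices to treat $b>-\infty$.

Take $I=\{i\in S\cap G:s_i\le n^{-\varepsilon}d/n\}$, whose size is of order $n^{-\varepsilon}d$ w.o.p., and take $\theta=n^{-\varepsilon}\sqrt{T/(V\vee T)}$. Then $\eta\le Cn^{-\varepsilon/2}$ and $V\eta\le Cn^{-\varepsilon/2}T$. By (S.6) and Lemma 3, $\beta=\beta_S'$ has the first three properties.

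Consider the original minimizer $\beta_S=\rho_Su+v_S$. The set $B$ of units in $I$ on which its margin is at most one has $|B|\le4F_S\lesssim V$. On $I\setminus B$, we have $z_i^\top v_S\ge1-o(1)$, because $\rho_Ss_i\lesssim n^{-\varepsilon}$. Lemma 1(a) gives $|\sum_Bz_i^\top v_S|\lesssim\sqrt{Vd}=o(|I|)$. Hence $\zeta^\top v_S\ge\sqrt{|I|}/2$ w.o.p. The same bound holds for $\zeta'^\top v_S'$.

Finally, $g=\zeta'\sin\theta+g'\cos\theta$, where $g'=g\cos\theta-\zeta\sin\theta$ is independent of the new sample. Therefore
$$
g^\top v_S'\ge\tfrac12\sqrt{|I|}\sin\theta-\log^Cn\ge n^{-2\varepsilon}\sqrt{Td/(V\vee T)}.
$$
The last step uses that $Td/(V\vee T)\ge d/(V\vee1)$ is at least a positive power of $n$. ∎

### S4. Proofs of Theorem 1 and Theorem 2(i)

**Case I.** Let $L_{-i}$, $F_{-i}$, and $\beta^{(i)}$ be the objective, infimum, and minimizer without unit $i$. Let $m^{(i)}$ be the margin of $\beta^{(i)}$ at unit $i$. Then
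$$
F_{-i}+h_i(\hat\beta)\le L(\hat\beta)\le F_{-i}+h(m^{(i)},\ell_i)+1/n. \tag{S.7}
$$

If $i\in G$ is misclassified, (S.7), (H1), and (H2) give $-m^{(i)}\ge\ell_i-2$. Condition on the other rows, with $\beta^{(i)}$ satisfying Lemma 3(c). The density bound for $s_i$ gives
$$
\mathbb Ee^{-m^{(i)}/2}\le e^{\|v\|_2^2/8}(2/\rho+4/R)\le CM/n.
$$
By Markov's inequality and (S.2), the expected number of errors in $G$ is at most $Mn^{-\gamma+o(1)}$.

For $i\in W$, (S.7) and (H1) give $L_{-i}(\hat\beta)\le F_{-i}+\log^2n$. Lemma 4 with $g=z_i$ yields $|z_i^\top\hat v|\le n^\varepsilon\log n$ w.o.p. Since $\hat\rho\ge n/(CM)$, an error requires $s_i\le n^{2\varepsilon}M/n$. Combining the two bounds gives
$$
\mathbb E\mathcal E\le n^{\gamma^*-\gamma+2\varepsilon+o(1)}.
$$

Conversely, let $\gamma<\gamma^*$, and consider $i\in W^-$ with $s_i\le M/n$. By Lemma 3(c) and independence, $m^{(i)}\le C\sqrt{\log n}$ outside an event of probability $O(n^{-2})$. Then (H2) gives $h(m^{(i)},\ell_i)\le-2$, and (S.7) gives $h_i(\hat\beta)<-\log2$. Thus $i$ is misclassified. The number of such units is binomial with mean at least $n^{\gamma^*-\gamma-o(1)}$. This proves both theorems in Case I.

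**Case II with $\gamma>\gamma^*$.** We first show that, with probability tending to one,
$$
F\le F_G+o(1)\qquad\text{and}\qquad m_i(\hat\beta)>\log^2n\ \text{ for all }i\in W. \tag{S.8}
$$
If $\gamma>1$, then $W$ is empty and there is nothing to prove. Otherwise, $|W|J/n\le n^{-4\varepsilon}$. Apply Markov's inequality at the $O(\log n)$ dyadic multiples of $d/n$ up to $2$. With probability tending to one,
$$
\#\{i\in W:s_i\le t\}\le n^{1-3\varepsilon}t/J\qquad\text{for all }t\ge d/n. \tag{S.9}
$$
In particular, $s_i\ge n^{3\varepsilon}J/n$ on $W$.

If $b>-\infty$, the minimizer $\beta_G$ is independent of the rows in $W$. By Lemma 3, its margins there exceed $\log^2n$, so $F\le F_G+o(1)$. If $b=-\infty$, the same inequality follows from Lemma 2 and $F_G\ge0$.

Suppose that exactly $j\ge1$ units of $W$ have $m_i(\hat\beta)\le\log^2n$, and let $k$ be the one with the largest $s_k$. By (S.9), $s_k\ge jn^{3\varepsilon}J/n$. Lemma 3(a) then gives
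$$
|z_k^\top\hat v|\ge\hat\rho s_k/2\gtrsim jn^{3\varepsilon}\sqrt{d/(V\vee1)}. \tag{S.10}
$$
On the other hand, Lemmas 1(a) and 3(a) give $|z_k^\top\hat v|\lesssim\hat\rho d^{3/2}/n$. Hence $s_k\lesssim d^{3/2}/n$, and so $jn^{3\varepsilon}\lesssim\sqrt{V\vee1}$. This is impossible if $b\le a/2$.

If $b>a/2$, it gives $j\le\sqrt V$. By (H1) and the first part of (S.8), $L_G(\hat\beta)\le F_G+j\log^2n$. Apply Lemma 4 with $g=z_k$ and $T=j\log^2n$, simultaneously for all $k\in W$ and $j\le\sqrt V$. We obtain $|z_k^\top\hat v|\lesssim n^\varepsilon\sqrt{jd/V}$, which contradicts (S.10). This proves (S.8).

By (S.8), every unit of $W$ is classified correctly, and $L_G(\hat\beta)\le F_G+o(1)$. For $i\in G$, apply Lemma 5 with $S=G\setminus\{i\}$, $T=1$, and $g=z_i$. Since $s_i\ge-d/n$ w.o.p., the resulting vector has $m_i\ge0$. Therefore
$$
F_G\le F_{G\setminus\{i\}}+\log2+o(1).
$$
It follows that $h_i(\hat\beta)\le1<\ell_i-\log2$. By (H2), unit $i$ is classified correctly. A union bound over $G$ gives $\Pr(\mathcal E=0)\to1$.

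**Case II with $\gamma<\gamma^*$.** Let $S=\{i:\ell_i\ge0\}$. Put $j=1$ if $\gamma>a$, and $j=\lceil n^{a-\gamma+\varepsilon}\rceil$ otherwise. We show that misleading responses lower the infimum by at least $j$, but that a fit without errors gains only $o_p(j)$ from them.

Let $B$ consist of the $j$ units of $W^-$ with the smallest $s_i$. By (S.1) and (S.2), they all satisfy $s_i\le jn^{\gamma-1+\varepsilon}$ with probability tending to one. Apply Lemma 5 with $T=j$ and $g=-j^{-1/2}\sum_Bz_i$. Given the $s_i$, the residuals $z_i+j^{-1/2}g$, $i\in B$, are independent of the resulting vector. Its margins on $B$ therefore satisfy
$$
m_i\le(1+jn^{\gamma+\varepsilon}/d)\log^Cn-n^{-2\varepsilon}\sqrt{d/(V\vee j)} .
$$
If $\gamma>a$, the first term is $n^{\gamma-a+\varepsilon+o(1)}$ and the second is at least $n^{\gamma^*-a-2\varepsilon-o(1)}$. If $\gamma\le a$, the first term is $n^{2\varepsilon+o(1)}$, whereas $d/(V\vee j)$ exceeds a positive power of $n$ that does not depend on small $\varepsilon$. In both situations, $m_i\le0$ on $B$. Losses outside $S$ are nonpositive, so (H2) gives
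$$
F\le F_S+o(j)-j(\log^{2/3}n-1)\le F_S-j \tag{S.11}
$$
with probability tending to one.

By Lemma 3(a), $\hat\rho\ge\rho_0$ w.o.p., for a deterministic $\rho_0\gtrsim n/d$. Let $\tilde F$ be the infimum of $L$ over sparse vectors with $\rho\ge\rho_0$. Fix $i\notin S$, and regard $\tilde F$ as a function of $s_i$ alone. By (H1), it is nondecreasing, with total increase at most $|\ell_i|$. Put
$$
D_i=\tilde F(s_i)-\tilde F(s_i-1/\rho_0)\ge0 .
$$
The density of $s_i$ is at most one, so integration gives $\mathbb ED_i\le|\ell_i|/\rho_0$. Hence
$$
\mathbb E\sum_{i\notin S}D_i\le n^{a-\gamma+o(1)}=o(j).
$$

If $i$ is classified correctly, then by (H4), decreasing $s_i$ by $1/\rho_0$ lowers the objective at the fixed vector $\hat\beta$ by at least $|h_i(\hat\beta)|/3$. Since $L(\hat\beta)\le\tilde F+1/n$, we obtain $|h_i(\hat\beta)|\le3(D_i+1/n)$. Thus, on the event $\{\mathcal E=0,\ \hat\rho\ge\rho_0\}$,
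$$
F+1/n\ge L(\hat\beta)\ge F_S-3\sum_{i\notin S}(D_i+1/n)=F_S-o_p(j).
$$
Together with (S.11), this gives $\Pr(\mathcal E=0)\to0$. ∎

### S5. Proof of Theorem 2(ii)

This benchmark follows from an erasure reduction and a standard packing argument. We no longer condition on the labels and responses.

The minimum of the two response densities has mass $2\Phi(-\Delta/2)=n^{-\gamma+o(1)}$. Include each unit independently, with this probability, in a set $H$. Draw the responses in $H$ from the normalized minimum, and the others from the normalized remainder of their class density. This reproduces the model, and the responses in $H$ carry no information about the labels. Also, $|H|=n^{1-\gamma+o(1)}$ with probability tending to one.

Put a prior on $u$, and reveal the data, $H$, and $\omega_{H^c}$. Let $(u',\omega_H')$ be a conditionally independent copy of $(u,\omega_H)$ given this information. Let $K$ count the disagreements between $\omega_H$ and $\omega_H'$. For any procedure and any $r$, Jensen's inequality and the triangle inequality give
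$$
\Pr(\mathcal E\le r)^2\le\Pr(K\le2r). \tag{S.12}
$$
The posterior of $u$ does not involve the features in $H$. Hence, given $(H,u,u')$, $K$ is binomial.

If $c\ge a$, take a point prior. The disagreement probability is $2\mathbb E\{\sigma(R\xi)\sigma(-R\xi)\}\ge1/(CR)$. Thus $K\ge n^{c-\gamma-o(1)}$ with probability tending to one.

If $c<a$, let $k=\lfloor\kappa/4\rfloor$, and let $u_0$ equal $k^{-1/2}$ on the first $k$ coordinates and zero elsewhere. Among the other coordinates, take $k$ disjoint blocks of length $l=\lfloor p/k\rfloor-1\ge15$. Consider the vectors with exactly one nonzero entry, equal to $k^{-1/2}$, in each block. Each agrees in more than half of the blocks with at most $2^kl^{k/2}$ such vectors. Greedy selection therefore gives a family $\mathcal V$ with mutual distances at least one and
$$
|\mathcal V|\ge(l/4)^{k/2}\ge e^{d/C}.
$$
Let $t=n^{-\varepsilon/2}d/n$, and take the uniform prior on the vectors $(u_0+tv)/\sqrt{1+t^2}$, $v\in\mathcal V$. They all belong to $\mathcal U$.

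For small $\varepsilon$, $Rt$ is at least a positive power of $n$. With probability tending to one, every unit with $|u_0^\top x_i|>2t\log n$ then has $\omega_i=\operatorname{sign}(u_0^\top x_i)$, and there are at most $4nt\log n=o(d)$ other units. Thus $\omega_{H^c}$ lies in a list of size $e^{o(d)}$ determined by $H$ and the features, which are independent of $u$. Summing the probability of a correct guess over this list gives
$$
\Pr(u'=u)\le o(1)+e^{o(d)}/|\mathcal V|\to0 .
$$

If $u'\ne u$, their angle is at least $t/\sqrt2$. Whenever $u^\top x_i$ and $u'^\top x_i$ have opposite signs, the two labels disagree with probability at least $1/2$. The disagreement probability is therefore at least $t/9$. Hence $K\ge n^{a-\gamma-\varepsilon/2-o(1)}$ with probability tending to one.

In both cases, (S.12) shows that the prior average of the probability in Theorem 2(ii) tends to zero, and so does its infimum over $\mathcal U$. ∎
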